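\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\RR}{\mathbb R}
\newcommand{\bE}{\mathbf E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{On the Equivalence between Variation Independence\\ and Local Product Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An influence function, written in terms of a target and a nuisance parameter, is expected to be Neyman orthogonal. The classical argument asks that the two parameters be variation independent. \citet{ckb} observed that it also uses regular submodels that move one parameter at a time, a condition they call local product structure. We ask whether this condition can fail once variation independence holds, and whether orthogonality can fail with it. In convex nonparametric models the answer depends on the dimension of the nuisance. For a finite-dimensional, pathwise differentiable nuisance and a smooth estimating function of constant rank, variation independence at one distribution forces orthogonality at every distribution. If no nuisance coordinate is redundant, variation independence is equivalent to local product structure, and the coordinate submodels have a closed form. For function-valued nuisances both statements are false. We give a cubic density functional with a nuisance that is variation independent everywhere and an efficient influence function that is orthogonal nowhere. Finally, when the von Mises remainder is of second order, it suffices that coordinate moves of size $t$ cost $o(|t|^{1/2})$ in Hellinger distance. This cannot be weakened to $O(|t|^{1/2})$.
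\end{abstract}

\section{Introduction}

A common route to a debiased estimator is to compute the influence function of a target $\beta$, write it as $m(Z;\beta,\eta)$ for some nuisance $\eta$, and solve the resulting estimating equation. This works because $m$ is typically \emph{Neyman orthogonal}, so that errors in $\eta$ have no first-order effect on its mean \citep{dml}. The mean also typically has derivative $-1$ in $\beta$, so that the solution has the intended influence function. The classical justification \citep[Section~1.4]{vdlr} assumes that $\beta$ and $\eta$ are \emph{variation independent}.

\citet{ckb} recently isolated a second ingredient of that justification. Variation independence says only that nearby pairs $(\beta,\eta)$ are attained somewhere in the model. The proof differentiates along regular submodels that move one parameter and fix the other. They call the existence of such submodels \emph{local product structure}, and under it they prove orthogonality and the $-1$ normalization. Their argument shows where the condition is used, but it leaves open whether the condition has to be assumed. In their one example without product structure, the target is a function of the nuisance, so variation independence fails too.

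Other treatments also start from regular paths. \citet[Section~3.4]{bkrw} and \citet{ae} postulate regular coordinate submodels when they separate target from nuisance. \citet{ceinr} obtain orthogonality along nuisance paths that are induced by paths of distributions. \citet{ying} derives double robustness from convexity of the sections of a variation independent parameterization, which supplies mixture paths. \citet{gr} study the opposite implication, and show that in ill-posed inverse problems an orthogonal moment can exist without pathwise differentiability. To our knowledge, it has not been determined whether variation independence alone makes an influence function orthogonal.

One might hope for an answer from Sard's theorem, since product structure at $P$ says that $P$ is a regular point of the map $P\mapsto(\beta(P),\eta(P))$. However, Sard's theorem concerns only almost every value, and it is false on infinite-dimensional domains \citep{kupka}. There are even smooth maps of a Hilbert space onto the plane with no regular point \citep{bates}. We use instead the fact that $m$ is a gradient. Symmetry of second derivatives reduces the problem to finitely many linear tilts of the truth. On these tilts the target solves a Clairaut equation, and orthogonality says that it is the singular solution of that equation. A twice differentiable solution cannot switch between the singular solution and the others.

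For a finite-dimensional nuisance in a convex nonparametric model, this shows that variation independence anywhere implies orthogonality everywhere (Theorem~\ref{thm:orth}). It also shows that variation independence and product structure are equivalent (Theorem~\ref{thm:equiv}), and it yields a formula for the coordinate submodels. For a function-valued nuisance, Theorem~\ref{thm:cubic} gives a counterexample with Jacobian $-3$. Thus Lemma~1.3 of \citet{vdlr} is false if variation independence is understood set-theoretically. Proposition~\ref{prop:threshold} gives three sufficient conditions for general nuisances, and the counterexample shows that the degree and the rate appearing in them are sharp.

\section{Background}

Let $\nu$ be a probability measure on a countably generated measurable space, and let $\cP$ be a set of distributions whose $\nu$-densities are positive almost everywhere. We give $\cP$ the topology of the Hellinger distance $H$. Since $H^2\le\TV\le\sqrt2H$, this is also the total variation topology, and it is separable. We write $\bE_0$ for expectation under $P_0$, and $\ip{\mu}{f}=\int f\,d\mu$ for a finite signed measure $\mu$. A \emph{null} subset of a Euclidean space is one of Lebesgue measure zero.

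A \emph{regular submodel} through $P_0$ with score $s$ is a family $P_t\in\cP$ with $(\sqrt{p_t}-\sqrt{p_0})/t\to\frac12s\sqrt{p_0}$ in $L_2(\nu)$ as $t\to0$. A functional is \emph{pathwise differentiable} at $P_0$, with mean-zero \emph{influence function} $\varphi\in L_2(P_0)$, if its derivative along every such submodel is $\bE_0[\varphi s]$.

\subsection{Estimating Functions and Neyman Orthogonality}

Let $\beta:\cP\to\RR$ be the target and $\eta:\cP\to\cV$ the nuisance, where $\cV$ is a normed space. Put $\theta=(\beta,\eta)$, $\theta_0=\theta(P_0)$ and $\Theta=\theta(\cP)$. The estimating function $m_\theta=m(\cdot\,;\beta,\eta)$ is defined for $\theta$ in an open subset $\Omega$ of $\RR\times\cV$ that contains $\Theta$.

\begin{assumption}[Convex nonparametric model]\label{a:model}
The set $\cP$ is convex. If $P\in\cP$ and $g$ is bounded with $\bE_P[g]=0$, then the linear tilt $(1+tg)P$ lies in $\cP$ for all small $|t|$.
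\end{assumption}

\begin{assumption}[Influence function representation]\label{a:if}
At every $P\in\cP$, the target is pathwise differentiable with influence function $m_{\theta(P)}$.
\end{assumption}

Assumption~\ref{a:model} covers the set of all positive densities, and the set of densities bounded away from zero and infinity. It makes the influence function unique, and hence efficient. Assumption~\ref{a:if} includes correct specification, $\bE_P[m_{\theta(P)}]=0$. \citet{ckb} need the representation only at $P_0$. We impose it throughout the model, as is the case whenever $m$ comes from a formula for the influence function.

It is convenient to work with the uncentered function $\psi_\theta:=\beta+m_\theta$ and its derivative $\dot\psi_\theta$ in $\theta$.

\begin{definition}[Orthogonality defect]
The defect at $P$ is the linear functional
\[
\omega_P:=\bE_P\bigl[\dot\psi_{\theta(P)}\bigr]
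=\bigl(1+G_P,\ \bE_P[\partial_\eta m_{\theta(P)}]\bigr),
\qquad G_P:=\bE_P[\partial_\beta m_{\theta(P)}].
\]
We say that $m$ is \emph{Neyman orthogonal} at $P$ if the second component vanishes.
\end{definition}

Thus $\omega_P=0$ means that $m$ is orthogonal at $P$ and $G_P=-1$. These are the two conclusions of \citet[Theorem~2]{ckb}.

\subsection{Variation Independence and Local Product Structure}

Both definitions below are taken from \citet{ckb}.

\begin{definition}[Local variation independence]
The parameters are locally variation independent at $P_0$ if $\theta_0$ is an interior point of $\Theta$.
\end{definition}

\begin{definition}[Local product structure]
Local product structure holds at $P_0$ if $(1,0)$, and $(0,h)$ for each $h\in\cV$, is the derivative of $\theta(P_t)$ at $t=0$ along some regular submodel through $P_0$.
\end{definition}

The distributions that witness variation independence need not depend continuously on $\theta$, and they need not be close to $P_0$.

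\subsection{A Dichotomy for Differentiable Maps}

We will not assume that pathwise derivatives of the nuisance are continuous. We therefore use two classical facts about a map $T$ from an open subset of $\RR^r$ to $\RR^r$ that is merely differentiable at every point.
\begin{enumerate}
\item[(F1)] The image of $\{v:\det T'(v)=0\}$ is null \citep{varberg}.
\item[(F2)] If $T'(v)$ is invertible, then $T$ maps each neighborhood of $v$ onto a neighborhood of $T(v)$. This follows from Brouwer's fixed point theorem; see \citet[Lemma~7.23]{rudin}.
\end{enumerate}

\begin{lemma}[Dichotomy]\label{lem:dich}
Let $D\subset\RR^r$ be an open ball and let $Y\subset\RR^r$ be open. Let $T:D\to Y$ be differentiable and let $S:Y\to\RR^r$ be $C^1$. Suppose that $S(T(v))=v$ whenever $T'(v)$ is invertible. Then either $T(D)$ is null, or $S(T(v))=v$ for all $v\in D$.
(Proof in Appendix~\ref{app:dich}.)
\end{lemma}

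\section{Equivalence for Finite-Dimensional Nuisances}\label{sec:finite}

In this section the nuisance is a vector, while the model may be infinite-dimensional. We first pass from variation independence to orthogonality (Section~\ref{sec:orth}). We then use orthogonality to construct the coordinate submodels (Section~\ref{sec:equiv}).

\subsection{Variation Independence Implies Neyman Orthogonality}\label{sec:orth}

\begin{assumption}[Euclidean nuisance]\label{a:nuis}
We have $\cV=\RR^d$ with $d\ge1$, the map $\theta$ is continuous on $\cP$, and each coordinate of $\eta$ is pathwise differentiable at every $P\in\cP$.
\end{assumption}

\begin{assumption}[Smooth estimating function]\label{a:smooth}
The map $\theta\mapsto m_\theta$ is $C^2$ from $\Omega$ to $L_2(\nu)$. It and its partial derivatives of order at most two are bounded in $L_\infty(\nu)$, locally uniformly in $\theta$.
\end{assumption}

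\begin{assumption}[Constant rank]\label{a:rank}
The dimension $r$ of the span of the $d+1$ first partial derivatives of $\psi_\theta$ is the same for all $\theta\in\Omega$.
\end{assumption}

Assumption~\ref{a:nuis} requires that the derivative of $\theta$ exist, and places no condition on its rank. By bounded convergence, Assumption~\ref{a:smooth} makes $\theta\mapsto\ip{\mu}{\psi_\theta}$ a $C^2$ function for every finite signed $\mu\ll\nu$, and allows differentiation under the integral. Assumption~\ref{a:rank} can be read off the formula for $m$. For example, the variance of a bounded, nonconstant variable has $m=(Z-\eta)^2-\beta$ and $r=1$. Corollary~\ref{cor:norank} gives a version without this assumption.

To avoid normalizing constants, we extend $\theta$ to the convex cone $\cC=\{cP:c>0,\ P\in\cP\}$ by setting $\theta(cP)=\theta(P)$. A \emph{direction} at $\mu\in\cC$ is a signed measure with bounded density with respect to $\mu$. We regard $\dot\psi_\theta$ as a row vector of functions.

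\begin{lemma}[Two differential identities]\label{lem:calc}
Let Assumptions~\ref{a:model}--\ref{a:smooth} hold, and let $w_1,\dots,w_n$ be directions at $\mu\in\cC$. Then $x\mapsto\theta(\mu+\sum_ix_iw_i)$ is defined and differentiable near $0\in\RR^n$. Write $\theta'_\mu[w]$ for the derivative in direction $w$, and $\dot\psi=\dot\psi_{\theta(\mu)}$. For all directions $w,\tilde w$ at $\mu$,
\begin{align}
\ip{\mu}{\dot\psi}\,\theta'_\mu[w]&=0,\label{eq:first}\\
\ip{\tilde w}{\dot\psi}\,\theta'_\mu[w]&=\ip{w}{\dot\psi}\,\theta'_\mu[\tilde w].\label{eq:second}
\end{align}
(Proof in Appendix~\ref{app:calc}.)
\end{lemma}

Identity~\eqref{eq:first} is the one used by \citet{ckb}. It gives $\omega_P=0$ once $\theta'_P$ is known to be onto. Identity~\eqref{eq:second} is the symmetry of the Hessian of the target, and it will take the place of that knowledge. We first discard the coordinates on which $\psi_\theta$ does not depend.

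\begin{lemma}[Effective coordinates]\label{lem:chart}
Let Assumptions~\ref{a:model}--\ref{a:rank} hold with $r\ge1$, and fix $P_0\in\cP$. Let $g=(g_1,\dots,g_r)^\top$ be a basis of the span of the entries of $\dot\psi_{\theta_0}$. Then $\pi(\theta):=\bE_0[g\psi_\theta]$ is a $C^2$ submersion from an open neighborhood $W$ of $\theta_0$ onto an open set $Y\subset\RR^r$, and on $W$ the function $\psi_\theta$ depends only on $\pi(\theta)$. Moreover, there are uniformly bounded $\RR^r$-valued functions $\rho_y$, $y\in Y$, such that
\begin{equation}\label{eq:chart}
\dot\psi_\theta=\rho_{\pi(\theta)}^\top\,\pi'(\theta),\qquad \bE_0[\rho_y\,g^\top]=I_r,
\end{equation}
and $y\mapsto\ip{\mu}{\rho_y}$ is $C^1$ for every finite signed $\mu\ll\nu$.
(Proof in Appendix~\ref{app:chart}.)
\end{lemma}

Write $y(\mu):=\pi(\theta(\mu))$ whenever $\theta(\mu)\in W$. By~\eqref{eq:chart} the entries of $\rho_y$ are linearly independent. Hence $\ip{\tilde w}{\rho_y}$ ranges over all of $\RR^r$ as $\tilde w$ ranges over the directions at $\mu$, and~\eqref{eq:second} gives
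\begin{equation}\label{eq:null}
\ip{w}{\rho_{y(\mu)}}=0\quad\Longrightarrow\quad y'_\mu[w]=0.
\end{equation}
Following such directions, we can move any distribution near $P_0$ into one fixed $r$-dimensional family without changing $y$. In Euclidean space, the constancy of a gradient along the null spaces of its Hessian is a classical phenomenon \citep{hn}, and the next lemma adapts that idea to a model with no Hellinger interior.

\begin{lemma}[Reduction to finitely many tilts]\label{lem:reduce}
In the setting of Lemma~\ref{lem:chart}, put $\mu_v:=(1+v^\top g)P_0$. There are an open ball $D\subset\RR^r$ centered at $0$ and an open neighborhood $N$ of $P_0$ with the following properties. For $v\in D$ we have $\mu_v\in\cC$, $\mu_v\ge P_0/2$ and $\theta(\mu_v)\in W$. For $Q\in N$ we have $\theta(Q)\in W$, and there is a $v\in D$ with
\[
y(\mu_v)=y(Q),\qquad \ip{\mu_v}{\rho_{y(Q)}}=\bE_Q[\rho_{y(Q)}].
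\]
(Proof in Appendix~\ref{app:reduce}.)
\end{lemma}

\begin{theorem}[Variation independence implies Neyman orthogonality]\label{thm:orth}
Let Assumptions~\ref{a:model}--\ref{a:rank} hold. Suppose that $\beta$ and $\eta$ are locally variation independent at one distribution, or merely that $\Theta$ is not null. Then at every $P\in\cP$, the function $m$ is Neyman orthogonal and $G_P=-1$.
\end{theorem}

\begin{proof}
If $r=0$, then $\dot\psi=0$ and there is nothing to prove. Otherwise fix $P_0$, apply Lemmas~\ref{lem:chart} and~\ref{lem:reduce}, and define
\[
T(v):=y(\mu_v),\qquad S(y):=-\bE_0[\rho_y].
\]
The map $T$ is differentiable on $D$, and $S$ is $C^1$ on $Y$. By~\eqref{eq:chart},
\begin{equation}\label{eq:defect}
\ip{\mu_v}{\rho_{T(v)}}=v-S(T(v)).
\end{equation}
Identity~\eqref{eq:first} therefore reads $\{v-S(T(v))\}^\top T'(v)=0$. In particular, $S(T(v))=v$ wherever $T'(v)$ is invertible, so Lemma~\ref{lem:dich} applies. Combining it with Lemma~\ref{lem:reduce} leaves two cases.
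\begin{enumerate}
\item[(A)] The set $y(N)\subset T(D)$ is null. Then $\theta(N)$ is null too, because $\pi$ is a submersion.
\item[(B)] The quantity~\eqref{eq:defect} vanishes on $D$. Then $\bE_Q[\rho_{y(Q)}]=0$, and hence $\omega_Q=0$, for every $Q\in N$.
\end{enumerate}

We show that the same case occurs for every $P_0$. Call $Q\in\cP$ \emph{full} if the linear map $w\mapsto\dot\psi_{\theta(Q)}\theta'_Q[w]$, which takes values in $L_2(\nu)$, has rank $r$. This notion does not involve $P_0$. For $Q\in N$ it is equivalent, by~\eqref{eq:chart}, to $y'_Q$ being onto $\RR^r$.

In case (A) no point of $N$ is full. Otherwise (F2), applied along $r$ suitable directions at that point, would give $y(N)$ an interior point. In case (B) every $Q\in N$ is full. Indeed, differentiating $\ip{\mu}{\rho_{y(\mu)}}=0$ at $Q$ gives
\[
\ip{w}{\rho_{y(Q)}}+M\,y'_Q[w]=0
\]
for an $r\times r$ matrix $M$, and the first term ranges over $\RR^r$.

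The set of full distributions is thus open and closed. As $\cP$ is connected, either case (A) holds for every $P_0$, or case (B) does. By separability, countably many of the sets $N$ cover $\cP$, so the first alternative would make $\Theta$ null. Hence $\omega$ vanishes on $\cP$.
\end{proof}

\begin{remark}[The Clairaut equation]
Write $\psi_\theta=\chi_{\pi(\theta)}$ and $\Phi(v)=\ip{\mu_v}{1}\beta(\mu_v)$. The proof of Lemma~\ref{lem:calc} shows that $T=\nabla\Phi$, so correct specification becomes
\[
\Phi(v)=v^\top\nabla\Phi(v)+\bE_0\bigl[\chi_{\nabla\Phi(v)}\bigr].
\]
This is Clairaut's equation. Its affine solutions have an envelope, the singular solution, which is characterized by $v=S(\nabla\Phi(v))$. By~\eqref{eq:defect}, that is the condition $\omega=0$.
\end{remark}

The rank condition can be dropped if variation independence is witnessed by distributions close to $P_0$.

\begin{corollary}[No rank condition]\label{cor:norank}
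Let Assumptions~\ref{a:model}--\ref{a:smooth} hold. If $\theta(N)$ has nonempty interior for every neighborhood $N$ of $P_0$, then $m$ is Neyman orthogonal at $P_0$ and $G_{P_0}=-1$.
\end{corollary}

\begin{proof}
Suppose that $\omega_{P_0}\ne0$. By continuity, $\omega$ has no zero on some open $N\ni P_0$. The rank of $\dot\psi_\theta$ is lower semicontinuous, so it attains its maximum over the interior of $\theta(N)$ on a nonempty open set $W$. The open set $N\cap\theta^{-1}(W)$ is a countable union of open total variation balls of $\cP$. Each ball is a model that satisfies Assumptions~\ref{a:model}--\ref{a:rank} with $\Omega=W$. The images of the balls cover $W$, so one image is not null. Theorem~\ref{thm:orth} gives $\omega=0$ on that ball, a contradiction.
\end{proof}

When the target enters additively, only the range of the nuisance matters.

\begin{corollary}[Additive estimating functions]\label{cor:add}
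Let Assumptions~\ref{a:model}--\ref{a:rank} hold with $m(z;\beta,\eta)=\psi(z;\eta)-\beta$. If $\eta(\cP)$ is not null in $\RR^d$, then $m$ is Neyman orthogonal at every $P\in\cP$.
\end{corollary}

\begin{proof}
Now $\pi$ is a submersion that depends on $\eta$ alone. Hence $\eta(N)$ is null in case (A) above, and the proof concludes as before.
\end{proof}

\begin{remark}[Nuisances that act one stratum at a time]\label{rem:cond}
Let $Z=(X,O)$, and suppose that the conditional laws $P_{O\mid X=x}$ lie in a model covered by Corollary~\ref{cor:add}. Consider the averaged target $\bE[\beta(P_{O\mid X})]$, with nuisance function $\eta(x)=\eta(P_{O\mid X=x})$. Applying the corollary for each $x$ gives $\bE[\partial_\eta\psi(O;\eta(X))\mid X]=0$, the conditional form of orthogonality. The average treatment effect is an instance, with $\eta(x)$ consisting of the two outcome regressions and the propensity score, and with $r=2$.
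\end{remark}

\subsection{Variation Independence Implies Local Product Structure}\label{sec:equiv}

The function $m$ carries no information about a nuisance coordinate that it ignores. To obtain product structure we must therefore exclude redundant coordinates.

\begin{theorem}[Equivalence]\label{thm:equiv}
Let Assumptions~\ref{a:model}--\ref{a:rank} hold, and suppose that $\partial_{\eta_1}m_{\theta_0},\dots,\partial_{\eta_d}m_{\theta_0}$ are linearly independent. The following are equivalent.
\begin{enumerate}
\item[(i)] The parameters are locally variation independent at $P_0$.
\item[(ii)] Local product structure holds at $P_0$.
\item[(iii)] At every $P\in\cP$, the function $m$ is Neyman orthogonal with $G_P=-1$, and $m_{\theta_0}$ and the entries of $\dot\psi_{\theta_0}$ together span a space of dimension at least $d+1$.
\end{enumerate}
Suppose that these hold. Let the column vector $\xi_\theta$ consist of $d+1$ of the functions $m_\theta$, $\partial_\beta\psi_\theta$, $\partial_{\eta_1}\psi_\theta,\dots,\partial_{\eta_d}\psi_\theta$, chosen to be linearly independent at $\theta_0$. Then for $\theta$ near $\theta_0$,
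\begin{equation}\label{eq:submodel}
p_\theta:=p_0\Bigl\{1-\xi_{\theta_0}^\top\,\bE_0\bigl[\xi_\theta\,\xi_{\theta_0}^\top\bigr]^{-1}\bE_0[\xi_\theta]\Bigr\}
\end{equation}
is the density of a member of $\cP$ whose parameter is exactly $\theta$. Furthermore,
\begin{equation}\label{eq:level}
\{Q\in\cP:\theta(Q)=\theta_0\}=\{Q\in\cP:\bE_Q[\xi_{\theta_0}]=0\}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{(ii) implies (i).} The derivative of $\theta$ along a regular submodel is a continuous linear function of the score. By (ii) this function is onto $\RR^{d+1}$. Bounded scores are dense, so $\theta'_{P_0}$ is onto as well. Now apply (F2) along $d+1$ suitable directions.

\textbf{(i) implies (iii).} Theorem~\ref{thm:orth} gives $\omega\equiv0$. By hypothesis $r\ge d$, and if $r=d+1$ we are done. Suppose that $r=d$, and use Lemma~\ref{lem:chart}. The fiber of $\pi$ through $\theta_0$ is a curve tangent to the kernel of $\dot\psi_{\theta_0}$. This kernel is not contained in $\{0\}\times\RR^d$, so the $\beta$-coordinate has nonzero derivative along the curve. By (i) there is therefore a $Q\in\cP$ with $\theta(Q)\in W$, $y(Q)=y(P_0)$ and $\beta(Q)\ne\beta_0$. Since $\omega_Q=0$ and $\pi'$ is onto, we have $\bE_Q[\rho_{y(P_0)}]=0$, and hence $\bE_Q[\dot\psi_{\theta_0}]=0$. On the other hand $\psi_{\theta(Q)}=\psi_{\theta_0}$, so
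\[
\bE_Q[m_{\theta_0}]=\bE_Q[\psi_{\theta(Q)}]-\beta_0=\beta(Q)-\beta_0\ne0.
\]
Thus $m_{\theta_0}$ lies outside the span of the entries of $\dot\psi_{\theta_0}$.

\textbf{(iii) implies (ii).} Correct specification and $\omega\equiv0$ give
\begin{equation}\label{eq:xi}
\ip{\mu}{\xi_{\theta(\mu)}}=0\qquad\text{for all }\mu\in\cC.
\end{equation}
For small $v\in\RR^{d+1}$, the tilt $P^v:=(1+v^\top\xi_{\theta_0})P_0$ lies in $\cP$. Let $J$ be the derivative of $v\mapsto\theta(P^v)$ at $0$. Differentiating~\eqref{eq:xi} gives
\[
\bE_0\bigl[\xi_{\theta_0}\xi_{\theta_0}^\top\bigr]+\bE_0\bigl[\dot\xi_{\theta_0}\bigr]J=0.
\]
The Gram matrix is invertible, and therefore so are $J$ and $\bE_0[\dot\xi_{\theta_0}]$. For any $e\in\RR^{d+1}$, the regular submodel $t\mapsto P^{tJ^{-1}e}$ has parameter derivative $e$. This proves (ii).

\textbf{The submodel.} By (F2), each $\theta$ near $\theta_0$ equals $\theta(P^v)$ for some small $v$. For this $v$, equation~\eqref{eq:xi} reads $\bE_0[\xi_\theta]+\bE_0[\xi_\theta\xi_{\theta_0}^\top]v=0$. The matrix is invertible for $\theta$ near $\theta_0$, and solving for $v$ gives~\eqref{eq:submodel}.

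\textbf{The level set.} One inclusion in~\eqref{eq:level} follows from~\eqref{eq:xi}. For the other, suppose that $\bE_Q[\xi_{\theta_0}]=0$, and put $Q_t=(1-t)P_0+tQ$. The set of $t\in[0,1]$ with $\theta(Q_t)=\theta_0$ is closed and contains $0$. At any such $t$, the argument above, applied at $Q_t$, shows that $\bE_{Q_t}[\dot\xi_{\theta_0}]$ is invertible. By the implicit function theorem, for $t'$ near $t$ the equation $\bE_{Q_{t'}}[\xi_\theta]=0$ has only one solution near $\theta_0$. Both $\theta_0$ and $\theta(Q_{t'})$ are such solutions. The set is therefore also open, and so it contains $1$.
\end{proof}

\begin{remark}[Constructing coordinate submodels]
\citet{ckb} list the systematic construction of coordinate submodels as an open direction. In the present setting~\eqref{eq:submodel} provides one. It is a linear tilt by fixed bounded functions with $C^1$ coefficients, so $t\mapsto p_{\theta_0+te}$ is a regular submodel for every $e$. It holds the other coordinates fixed exactly, and not only to first order.
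\end{remark}

\begin{remark}[The estimating function determines the nuisance]
We made no assumption on how $\eta$ is defined. Nevertheless, by~\eqref{eq:level}, the pair $(\beta,\eta)$ has convex level sets and is identified by moment equations that can be read off $m$. \citet{rsr} derive moment equations for the nuisances from the mixed bias property. Here they come from variation independence.
\end{remark}

\begin{remark}[The dimension condition]
The second half of (iii) cannot be omitted. For $\eta=\bE[Z]$ and $\beta=\eta^2$, the influence function $m=2\eta Z-\eta^2-\beta$ is orthogonal everywhere, although (i) and (ii) fail. In this case $m$ is a multiple of $\partial_\eta m$ at every attained value.
\end{remark}

\section{Function-Valued Nuisances}

\subsection{Variation Independence Does Not Imply Neyman Orthogonality}

Let $\nu$ be Lebesgue measure on $[0,1]$, and write densities as $p=1+u$. Let $u_*$ take the values
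\[
x_1=\tfrac18,\qquad x_2=-\tfrac28,\qquad x_3=\tfrac38
\]
on consecutive intervals of lengths $\frac14,\frac12,\frac14$, so that $\int u_*=0$. For $\kappa>0$, define
\[
\cP=\Bigl\{1+u:\ \int u=0,\ \ \|u\|_\infty<\tfrac12,\ \ \|u-u_*\|_1<\kappa\Bigr\}.
\]
Take $\cV=\{h\in L_\infty(\nu):\int h=0\}$ with the supremum norm, which is the norm used in the examples of \citet{ckb}. Set
\begin{equation}\label{eq:cubic}
\beta(P)=\int u^3,\qquad \eta(P)=u^2-\int u^2,\qquad m(z;\beta,\eta)=3\{\eta(z)-\beta\}.
\end{equation}
The function $m$ is linear in $\theta$, and $\dot\psi_\theta[b,h]=3h-2b$ is the same injective map at every $\theta$. So there is no lack of smoothness, no change of rank and no redundant nuisance direction.

\begin{theorem}[A cubic counterexample]\label{thm:cubic}
For sufficiently small $\kappa$, the following hold.
\begin{enumerate}
\item Assumptions~\ref{a:model} and~\ref{a:if} are satisfied. As a map into $\RR\times L_2(\nu)$, the parameter $\theta$ is Hellinger Lipschitz, and its derivative along any regular submodel exists and is a bounded linear function of the score.
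\item The map $\theta$ sends open subsets of $\cP$ to open subsets of $\RR\times\cV$. In particular, $\beta$ and $\eta$ are locally variation independent at every distribution.
\item If $\essinf|p_0-1|>0$, there is a constant $C$ such that each $\theta$ near $\theta_0$ is attained by some $Q\in\cP$ with $H(Q,P_0)\le C\|\theta-\theta_0\|^{1/2}$.
\item At every $P\in\cP$, the function $m$ is not Neyman orthogonal, $G_P=-3$, and local product structure fails.
\end{enumerate}
\end{theorem}

The nuisance does not record the sign of $u$. Reversing that sign on a small set leaves $\eta$ unchanged and moves $\beta$, at a Hellinger cost that is small but too large for a regular submodel. The cubic counterexample of \citet{kupka} to Sard's theorem likewise rests on infinitely many binary choices.

\begin{proof}
\textbf{Part 1.} Assumption~\ref{a:model} is immediate. All densities lie between $\frac12$ and $\frac32$, so any two members of $\cP$ satisfy
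\begin{equation}\label{eq:l2}
\|u-u_0\|_2^2\le12\,H(P,P_0)^2.
\end{equation}
This gives the Lipschitz property. Along a regular submodel with score $s$,
\[
\frac{u_t-u_0}{t}=\frac{\sqrt{p_t}-\sqrt{p_0}}{t}\bigl(\sqrt{p_t}+\sqrt{p_0}\bigr)\longrightarrow sp_0\quad\text{in }L_2(\nu),
\]
because the second factor is bounded and converges in measure. Factoring $u_t^3-u_0^3$ and $u_t^2-u_0^2$ in the same way gives the derivatives
\begin{equation}\label{eq:derivs}
\dot\beta=3\,\bE_0[u_0^2s],\qquad \dot\eta=2u_0sp_0-2\int u_0sp_0.
\end{equation}
Since $\bE_0[u_0^2]=\int u_0^2+\beta_0$, the influence function of $\beta$ is $3(u_0^2-\bE_0[u_0^2])=3(\eta_0-\beta_0)$.

\textbf{Parts 2 and 3.} Let $\Gamma(x)=(x,x^3)$. This map is odd and $2$-Lipschitz on $[-\frac12,\frac12]$. The vectors $\Gamma(x_j)$ are pairwise linearly independent, and
\[
5\,\Gamma(x_1)+4\,\Gamma(x_2)+\Gamma(x_3)=0.
\]
So the origin is interior to the triangle that they span. Choose $\gamma\in(0,\frac18)$ and $c>0$ such that every triangle with vertices $V_j$ satisfying $|V_j-\Gamma(x_j)|\le4\gamma$ contains the closed disc of radius $c$ about the origin. For such vertices, every $a\in\RR^2$ can be written as
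\begin{equation}\label{eq:cone}
a=\sum_j\lambda_jV_j,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j\le|a|/c.
\end{equation}
Let $\kappa\le\gamma/8$ and fix $P_0\in\cP$. The sets $E_j=\{|u_0-x_j|<\gamma\}$ are disjoint, and $\nu(E_j)\ge\frac18$ by Markov's inequality.

Take $(b,h)\in\RR\times\cV$ with $\delta:=|b|+\|h\|_\infty$ small. We construct a distribution with parameter $(\beta_0+b,\eta_0+h)$. First we match the nuisance. Let $\sigma=1$ where $u_0\ge0$ and $\sigma=-1$ elsewhere, and put
\[
\tilde u=\sigma\bigl(u_0^2+h+\|h\|_\infty\bigr)^{1/2}.
\]
Then $\tilde u^2-\int\tilde u^2=\eta_0+h$. Since $0\le h+\|h\|_\infty\le2\delta$, the distance $\epsilon:=\|\tilde u-u_0\|_\infty$ is at most $\sqrt{2\delta}$. If $\essinf|u_0|>0$, it is also at most $\delta/\essinf|u_0|$. For small $\delta$ we have $\|\tilde u\|_\infty<\frac12$ and $\epsilon\le\gamma$.

Next we correct the total mass and the target. Let $V_j$ be the average of $\Gamma(\tilde u)$ over $E_j$, so that $|V_j-\Gamma(x_j)|\le4\gamma$. Apply~\eqref{eq:cone} to
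\[
a=\tfrac12\Bigl\{\int\Gamma(\tilde u)-(0,\beta_0+b)\Bigr\}.
\]
Since $\int\Gamma(u_0)=(0,\beta_0)$, we have $|a|\le\epsilon+\delta$. Hence $\lambda_j\le\nu(E_j)$ for small $\delta$. Lyapunov's theorem states that a finite nonatomic vector measure with values in $\RR^n$ has convex range \citep[Theorem~5.5]{rudinfa}. It provides sets $A_j\subset E_j$ with
\[
\nu(A_j)=\lambda_j,\qquad\int_{A_j}\Gamma(\tilde u)=\lambda_jV_j.
\]
Let $u=-\tilde u$ on $A_1\cup A_2\cup A_3$, and $u=\tilde u$ elsewhere. Then $u^2=\tilde u^2$, and
\[
\int\Gamma(u)=\int\Gamma(\tilde u)-2a=(0,\beta_0+b),\qquad
\|u-u_0\|_1\le\epsilon+\frac{\epsilon+\delta}{c}.
\]
For small $\delta$, therefore, $1+u$ is the density of some $Q\in\cP$ with the required parameter, and $Q$ lies in any prescribed neighborhood of $P_0$. This proves Part~2. If $\essinf|u_0|>0$, then $H(Q,P_0)^2\le\TV(Q,P_0)=O(\delta)$, which proves Part~3.

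\textbf{Part 4.} Let $P_0\in\cP$ be arbitrary. Clearly $G_{P_0}=-3$. The nuisance derivative in direction $h\in\cV$ is $3\int hp_0=3\int hu_0$. It is positive for $h=u_0$, because $u_0$ does not vanish on $E_3$. Finally, by~\eqref{eq:derivs}, every regular submodel satisfies $\dot\beta=\frac32\int u_0\dot\eta$. So none has $(\dot\beta,\dot\eta)=(1,0)$.
\end{proof}

\begin{remark}[The negative identity]
Consider Lemma~1.3 of \citet{vdlr}, in the form stated by \citet[Appendix~B.2]{ckb}. In our example the functions $km$, $k\in\RR$, are unbiased, locally bounded and continuous along submodels. At the truth they exhaust the orthogonal complement of the nuisance tangent space, which is the span of the influence function. The influence function is nonzero and bounded, so its multiples are scores. The parameters are variation independent, and the Jacobian of $km$ is nonzero for $k\ne0$. Yet the Jacobian of the gradient is $-3$ rather than $-1$. The step that \citet{ckb} singled out in the proof thus cannot be justified without a further hypothesis.
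\end{remark}

\begin{remark}[Consequence for estimation]
Given an estimate $\hat\eta\in\cV$ from an independent sample, solving the efficient influence function equation gives $\hat\beta=n^{-1}\sum_i\hat\eta(Z_i)$. Its conditional bias is $\int(\hat\eta-\eta_0)u_0$, which is of first order in the nuisance error.
\end{remark}

\subsection{Sharp Sufficient Conditions}

Theorem~\ref{thm:cubic} shows that something must be added to variation independence. A short argument shows that much less than regular submodels will do. It uses the familiar von Mises remainder
\[
R(Q):=\beta(Q)-\beta_0+\bE_0[m_{\theta(Q)}].
\]

\begin{proposition}[Orthogonality without regular submodels]\label{prop:threshold}
Let Assumptions~\ref{a:model} and~\ref{a:if} hold with an arbitrary normed space $\cV$. Suppose that the ratio of any two densities in $\cP$ is bounded, and that $\theta\mapsto m_\theta\in L_\infty(\nu)$ is Fr\'echet differentiable at $\theta_0$. Fix $e\in\RR\times\cV$. For all small $t$ of either sign, let $Q_t\in\cP$ satisfy $\theta(Q_t)=\theta_0+te+o(t)$. Then $\omega_{P_0}[e]=0$ under any one of the following conditions.
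\begin{enumerate}
\item[(a)] The functional $\beta$ is convex or concave on $\cP$.
\item[(b)] The functional $\beta$ is a polynomial of degree at most two on each segment, and $H(Q_t,P_0)\to0$.
\item[(c)] We have $R(Q)=O(H(Q,P_0)^2)$ as $Q\to P_0$, and $H(Q_t,P_0)=o(|t|^{1/2})$.
\end{enumerate}
The conclusion is false if degree two is replaced by degree three in (b), or if $o(|t|^{1/2})$ is replaced by $O(|t|^{1/2})$ in (c).
\end{proposition}

\begin{proof}
By differentiability of $m$,
\[
R(Q_t)=\bE_0[\psi_{\theta(Q_t)}-\psi_{\theta_0}]=t\,\omega_{P_0}[e]+o(t).
\]
It is therefore enough to show that $R(Q_t)$ is $o(t)$, or that it does not change sign. Case (c) is immediate.

For the other cases, let $f(\lambda)=\beta((1-\lambda)P_0+\lambda Q_t)$. Because density ratios are bounded, this segment is a linear tilt at each of its points, including the endpoints. Assumption~\ref{a:if} gives $f'(0)=\ip{Q_t-P_0}{m_{\theta_0}}$ and $f'(1)=\ip{Q_t-P_0}{m_{\theta(Q_t)}}$. Hence
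\[
R(Q_t)=f(1)-f(0)-f'(1).
\]
In case (a) this is always nonpositive or always nonnegative. In case (b) it equals $-\frac12\{f'(1)-f'(0)\}$, so
\[
|R(Q_t)|\le\TV(Q_t,P_0)\,\|m_{\theta(Q_t)}-m_{\theta_0}\|_\infty=o(t).
\]

For the last claim, take~\eqref{eq:cubic} with $p_0=1+u_*$. The target is cubic on segments, and
\[
R(Q)=-\int(u-u_0)^2(2u+u_0),
\]
so $|R(Q)|\le18\,H(Q,P_0)^2$ by~\eqref{eq:l2}. Theorem~\ref{thm:cubic} provides $Q_t$ with $H(Q_t,P_0)=O(|t|^{1/2})$ for every $e$, while both components of $\omega_{P_0}$ are nonzero.
\end{proof}

\section{Discussion}

We have determined when the distinction drawn by \citet{ckb} between variation independence and local product structure has consequences. In a convex nonparametric model with a regular Euclidean nuisance, and under a constant rank condition, a check on the range of the parameters gives orthogonality throughout the model. If no coordinate is redundant, it also gives explicit coordinate submodels. With a function-valued nuisance, the same check can succeed everywhere while orthogonality fails everywhere, and this already happens for a cubic functional. Appendix~\ref{app:examples} shows that Theorem~\ref{thm:orth} also fails without the rank condition, without differentiability of the nuisance, or in a curved model.

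Some questions remain. We have treated bounded estimating functions and scalar targets. The sign reversals in Theorem~\ref{thm:cubic} are small in Hellinger distance but not in the supremum norm, and we have not settled what happens when variation independence is witnessed by uniformly close densities. It would also be useful to know which semiparametric models share the rigidity of Theorem~\ref{thm:orth}, and which function-valued nuisances do, beyond those of Remark~\ref{rem:cond}.

\appendix

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:dich}}\label{app:dich}

Let $U=\{v\in D:T'(v)\text{ is invertible}\}$. If $U$ is empty, then $T(D)$ is null by (F1). We suppose that $U$ is nonempty and show that $U=D$.

We first show that $U$ is open. Let $v_1\in U$. By (F2), $T(D)$ contains an open neighborhood $Y_1$ of $T(v_1)$. Since $S(T(v_1))=v_1$, we may shrink $Y_1$ so that $S(Y_1)\subset D$. By (F1), almost every $y\in Y_1$ equals $T(v)$ for some $v\in U$. For such a $y$ we have $v=S(y)$, and hence $T(S(y))=y$. By continuity this identity holds on all of $Y_1$. Differentiating it gives $T'(S(y))S'(y)=I_r$. Thus $S(Y_1)\subset U$, and $S(Y_1)$ is open by the inverse function theorem. It contains $v_1$.

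Now suppose that $U\ne D$. Since $D$ is connected, $U$ has a boundary point in $D$. Take a point of $U$ close to it, and let $B$ be the largest open ball about that point that lies in $U$. The closure $\overline B$ lies in $D$ and contains some $v_2\notin U$. The map $S\circ T$ is the identity on $\overline B$ and is differentiable at $v_2$. Its derivative at $v_2$ agrees with the identity on the open half-space of vectors pointing into $B$, and so it is the identity. Hence $T'(v_2)$ is invertible, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:calc}}\label{app:calc}

Put $\mu_x=\mu+\sum_ix_iw_i$. For small $t$, the measure $\mu+tw_i$ is a positive multiple of a linear tilt of $\mu/\ip{\mu}{1}$, so it lies in $\cC$. By convexity, $\mu_x\in\cC$ for all small $x$. Let $P^x=\mu_x/\ip{\mu_x}{1}$.

Suppose that $x(t)=ta+o(t)$, and put $w=\sum_ia_iw_i$. Then, uniformly on the sample space,
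\[
\frac{dP^{x(t)}}{dP^0}=1+ts+o(t),\qquad s=\frac{dw}{d\mu}-\frac{\ip{w}{1}}{\ip{\mu}{1}}.
\]
So $P^{x(t)}$ is a regular submodel whose score is linear in $a$. By pathwise differentiability, $\theta(\mu_{x(t)})=\theta(\mu)+tLa+o(t)$ for a matrix $L$ that does not depend on the curve. This is Hadamard differentiability at $x=0$, which on $\RR^n$ is the same as differentiability. The $w_i$ are also directions at $\mu_x$ for small $x$, so the argument applies at every such $x$.

By Assumption~\ref{a:if} and the formula for $s$, we have $\beta'_\mu[w]=\ip{w}{m_{\theta(\mu)}}/\ip{\mu}{1}$. The function $\Phi(x)=\ip{\mu_x}{1}\beta(\mu_x)$ therefore satisfies
\begin{equation}\label{eq:grad}
\partial_i\Phi(x)=\ip{w_i}{\psi_{\theta(\mu_x)}}.
\end{equation}
Correct specification gives $\Phi(x)=\ip{\mu_x}{\psi_{\theta(\mu_x)}}$. Differentiating this at $0$ and subtracting~\eqref{eq:grad} yields~\eqref{eq:first}.

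The right side of~\eqref{eq:grad} is differentiable in $x$, so $\Phi$ is twice differentiable at $0$. By Young's theorem, which does not require continuous second derivatives, its Hessian there is symmetric. Since $\partial_j\partial_i\Phi(0)=\ip{w_i}{\dot\psi}\,\theta'_\mu[w_j]$, this is~\eqref{eq:second}. \qed

\subsection{Proof of Lemma~\ref{lem:chart}}\label{app:chart}

The $g_i$ are bounded, so $\pi$ is $C^2$ with $\pi'(\theta)=\bE_0[g\dot\psi_\theta]$. The range of $\pi'(\theta_0)$ is that of the Gram matrix $\bE_0[gg^\top]$, which is $\RR^r$. We can therefore complete $\pi$ to a $C^2$ diffeomorphism $(\pi,\zeta)$ from a neighborhood $W$ of $\theta_0$ onto a product $Y\times Y'$ of open balls. The factor $Y'$ is absent if $r=d+1$.

For $\theta\in W$, the kernel of $\dot\psi_\theta:\RR^{d+1}\to L_2(\nu)$ is contained in the kernel of $\pi'(\theta)$. By Assumption~\ref{a:rank} both have dimension $d+1-r$, so they are equal. Thus $\psi_\theta$ does not depend on $\zeta$, and we may write $\psi_\theta=\chi_{\pi(\theta)}$. The map $y\mapsto\chi_y$ is the composition of $\theta\mapsto\psi_\theta$ with a $C^2$ section of $\pi$, so it has the regularity in Assumption~\ref{a:smooth}.

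Let $\rho_y=\nabla_y\chi_y$, and shrink $Y$ and $W$ so that $\rho_y$ is uniformly bounded. The first identity in~\eqref{eq:chart} is the chain rule. The second follows by differentiating $\bE_0[g\chi_y]=y$. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Choose $\epsilon>0$ such that $\mu_v\in\cC$ and $\mu_v\ge P_0/2$ whenever $|v|\le2\epsilon$. For $Q\in\cP$, define
\[
\mu(t,v)=(1-t)Q+(t+v^\top g)P_0\qquad\text{on}\qquad K=\{(t,v):0\le t\le1,\ |v|\le2\epsilon t\}.
\]
Then $\mu(0,0)=Q$. For $t>0$ we have $\mu(t,v)=(1-t)Q+t\mu_{v/t}$, which lies in $\cC$ by convexity. By continuity of $\theta$, we can decrease $\epsilon$ and choose an open neighborhood $N$ of $P_0$ so that $\theta(\mu(t,v))\in W$ for all $Q\in N$ and $(t,v)\in K$. Let $D=\{|v|<2\epsilon\}$.

The vector field
\[
F(t,v)=\ip{Q-P_0}{\rho_{y(\mu(t,v))}}
\]
is continuous on $K$. It is bounded by a constant multiple of $\TV(Q,P_0)$, so after shrinking $N$ we have $|F|\le\epsilon$. Extend $F$ continuously to $[0,1]\times\RR^r$ by first projecting $v$ onto the closed ball of radius $2\epsilon t$. The extension is bounded, so Peano's existence theorem gives a $C^1$ solution of
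\[
\dot v(t)=F(t,v(t)),\qquad v(0)=0,
\]
on all of $[0,1]$. It satisfies $|v(t)|\le\epsilon t$. Hence $(t,v(t))$ is interior to $K$ for $0<t<1$.

Consider the curve $\alpha_t=\mu(t,v(t))$, which runs from $Q$ to $\mu_{v(1)}$. Its velocity is $\dot\alpha_t=P_0-Q+(\dot v(t)^\top g)P_0$. By~\eqref{eq:chart},
\begin{equation}\label{eq:horizontal}
\ip{\dot\alpha_t}{\rho_{y(\alpha_t)}}=-F(t,v(t))+\dot v(t)=0.
\end{equation}
For $0<t<1$ we have $\alpha_t\ge(1-t)Q+tP_0/2$, so $P_0-Q$ and each $g_iP_0$ are directions at $\alpha_t$. By Lemma~\ref{lem:calc} and the chain rule, $t\mapsto y(\alpha_t)$ is differentiable on $(0,1)$ with derivative $y'_{\alpha_t}[\dot\alpha_t]$. This derivative is zero by~\eqref{eq:null} and~\eqref{eq:horizontal}.

Since $y(\alpha_t)$ is continuous on $[0,1]$, it equals $y(Q)$ throughout. Equation~\eqref{eq:horizontal} then says that $\ip{\alpha_t}{\rho_{y(Q)}}$ is constant as well. The point $v(1)\in D$ has both required properties. \qed

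\section{Examples}\label{app:examples}

Each example below satisfies all but one of Assumptions~\ref{a:model}--\ref{a:rank}, has a set $\Theta$ with nonempty interior, and violates the conclusion of Theorem~\ref{thm:orth}. Let $Z=(Z_1,Z_2,Z_3)\in\{-1,1\}^3$ and $a_j=\bE_P[Z_j]$. Unless stated otherwise, $\cP$ consists of all distributions with positive cell probabilities.

\subsection{Nonconstant Rank}

Let $\beta=a_1$, $\eta=a_2\min(a_1,0)^3$, and
\[
m=Z_1-\beta+\eta\max(\beta,0)^3.
\]
The last term vanishes at every attained value, so $m$ is the influence function. Variation independence holds wherever $a_1<0$. Wherever $a_1>0$, we have $\bE_P[\partial_\eta m]=a_1^3\ne0$. Only Assumption~\ref{a:rank} fails.

\subsection{A Nondifferentiable Nuisance}

Let $\eta=\min(a_2,0)$, and set
\begin{equation}\label{eq:ex}
\beta=a_1+\tfrac12\eta^2,\qquad m=Z_1+\eta Z_2-\tfrac12\eta^2-\beta.
\end{equation}
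The influence function of $\beta$ is $Z_1-a_1+\eta(Z_2-a_2)$. It equals $m$ because $\eta a_2=\eta^2$. Variation independence holds wherever $a_2<0$. Wherever $a_2>0$, we have $\bE_P[\partial_\eta m]=a_2\ne0$. The nuisance is Lipschitz, and Assumption~\ref{a:nuis} fails only on $\{a_2=0\}$. There the target passes from the singular solution of Clairaut's equation to an affine one.

\subsection{A Curved Model}

Let $k$ and $l$ be smooth functions from $(-1,1)$ to $(-\frac12,\frac12)$. Suppose that $k$ is nondecreasing and vanishes exactly on $[-\frac12,\frac12]$, and that $l$ is supported in that interval with $l(0)\ne0$. Restrict the model by
\[
a_2=k(a_3)+l(a_3).
\]
Take $\eta=k(a_3)$, and define $\beta$ and $m$ by~\eqref{eq:ex}. Since $kl=0$, the function $m$ has mean zero. Since $kl'=0$, every regular submodel satisfies $\dot\beta=\dot a_1+\eta\dot a_2$, so $m$ is an influence function. At a distribution with $a_3=0$, the parameters are locally variation independent, and yet $\bE_P[\partial_\eta m]=l(0)\ne0$. Only Assumption~\ref{a:model} fails.

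\end{document}
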